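# A SHORT PROOF OF SASAI'S THEOREM ON MINIMAX PROBLEMS WITH CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sasai approximated a finite dimensional convex-concave minimax problem by using inverse barriers for the inequality constraints and quadratic penalties for the equality constraints. Under continuity, convexity, boundedness and strict feasibility assumptions, he showed that the approximations have saddle points and that a subsequence of these converges to a constrained saddle point.

We prove both statements under the same assumptions. Convergence follows from one inequality, which also gives an error estimate. Existence is proved without quoting a minimax, separation or fixed point theorem.

## INTRODUCTION

Penalty methods replace a constrained problem by a sequence of unconstrained ones. For minimization they go back to Courant [1] and to Fiacco and McCormick [2]. Sasai adapted them to saddle points, first with inequality constraints [3] and then with equality constraints as well [4].

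Later work includes Hartung's interior method for constrained games, which rests on an extension of Sion's minimax theorem [5], and the general convergence theory of Attouch and Wets [6].

The convergence proof in [4] is elementary, but it has several stages. It takes a limit against strictly feasible points, recovers the equality constraints by a boundedness argument, and repeats both steps for the other variable. It then quotes a density statement and takes a second limit to reach all feasible points. For existence, [4] refers to an extension of the penalized function and to a minimax theorem of Moreau.

Here we start from an arbitrary feasible point and move it a fraction $\sqrt r$ of the way toward one fixed strictly feasible point, where $r$ is the penalty parameter. Comparison with the resulting point gives feasibility and optimality together, for both variables. The density statement and the second limit are no longer needed.

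The ingredients are classical. Moving along a segment toward an interior point is a standard device of convex analysis [7, Section 6] and of barrier methods. The function $F$ that combines the two variables is that of Nikaidô and Isoda [8]. Our existence proof minimizes a sum of squared positive parts. This idea is due to Brown and von Neumann [9], and was used for convex-concave functions by Nikaidô [10] and, in a simplified form, by Calder [11]. We use finite sums where [11] uses integrals, so that the unbounded barrier needs no modification.

## STATEMENT OF PROBLEM

Let $X$ and $U$ be finite dimensional Euclidean spaces. We are given a real function $f$ on $X\times U$, finitely many real functions $g_i,\tilde g_j$ on $X$, and finitely many real functions $h_k,\tilde h_\ell$ on $U$. Put

$$X_1=\{x:\text{all } g_i(x)\ge0\},\quad X_1^0=\{x:\text{all } g_i(x)>0\},\quad X_2=\{x:\text{all }\tilde g_j(x)=0\},$$

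and define $U_1,U_1^0,U_2$ from $h_k,\tilde h_\ell$ in the same way. We abbreviate

$$C=X_1\times U_1,\qquad D=X_1^0\times U_1^0,\qquad Z=(X_1\cap X_2)\times(U_1\cap U_2).$$

**Original Problem (O).** Find $(\hat x,\hat u)\in Z$ such that

$$f(\hat x,u)\le f(\hat x,\hat u)\le f(x,\hat u)\qquad\text{for all }(x,u)\in Z.$$

**Approximation Problem (A).** Given $r>0$, find a saddle point on $D$, in the same sense, of

$$P(x,u,r)=f(x,u)+\sum_i\frac r{g_i(x)}+\sum_j\frac{\tilde g_j^2(x)}r-\sum_k\frac r{h_k(u)}-\sum_\ell\frac{\tilde h_\ell^2(u)}r .$$

Each problem can be written as one inequality. For $z=(x,u)$ and $w=(y,v)$, put

$$F(z,w)=f(x,v)-f(y,u),$$

$$B(z)=\sum_i\frac1{g_i(x)}+\sum_k\frac1{h_k(u)}\quad(z\in D),\qquad Q(z)=\sum_j\tilde g_j^2(x)+\sum_\ell\tilde h_\ell^2(u).$$

Then $B\ge0$, $Q\ge0$ and $Z=\{z\in C:Q(z)=0\}$. A point $z\in Z$ solves Prob. (O) if and only if

$$F(z,w)\le0\qquad\text{for all }w\in Z.\tag{1}$$

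Indeed, the two saddle inequalities imply (1), and they are its special cases $y=x$ and $v=u$. For the same reason, $z\in D$ solves Prob. (A) if and only if $P(x,v,r)\le P(y,u,r)$ for all $w\in D$, that is,

$$F(z,w)+rB(z)+\frac{Q(z)}r\le rB(w)+\frac{Q(w)}r\qquad\text{for all }w\in D.\tag{2}$$

## THEOREMS

The assumptions are those of [4].

(c₁) $f$ is continuous, convex in $x$ and concave in $u$.

(c₂) All $g_i$ and $h_k$ are continuous and concave.

(c₃) All $\tilde g_j$ and $\tilde h_\ell$ are continuous and have convex squares.

(c₄) $X_1$ and $U_1$ are bounded, and $X_1^0\cap X_2$ and $U_1^0\cap U_2$ are nonempty.

Thus $C$ is compact, $D$ is convex, $Q$ is continuous and convex, and we can fix a point $a\in D\cap Z$.

**THEOREM 1.** *Assume* (c₁)–(c₄). *Let $r_n>0$ tend to zero, and let $z_n$ solve Prob. (A) for $r=r_n$. Then $(z_n)$ has a convergent subsequence, and the limit of every convergent subsequence solves Prob. (O).*

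PROOF. Convergent subsequences exist because $C$ is compact. Pass to any one of them, so that $z_n\to\hat z\in C$. We may assume $r_n\le1$. Given $w\in Z$, put

$$w_n=(1-\sqrt{r_n})\,w+\sqrt{r_n}\,a .$$

By concavity, the value of each $g_i$ and $h_k$ at $w_n$ is at least $\sqrt{r_n}$ times its value at $a$. Hence $w_n\in D$ and $B(w_n)\le B(a)/\sqrt{r_n}$. By convexity, $Q(w_n)=0$. Inserting $w_n$ in (2) and using $B(z_n)\ge0$, we obtain

$$F(z_n,w_n)+\frac{Q(z_n)}{r_n}\le\sqrt{r_n}\,B(a).\tag{3}$$

Let $n\to\infty$, so that $F(z_n,w_n)\to F(\hat z,w)$. Multiplying (3) by $r_n$ gives $Q(\hat z)=0$ in the limit, so $\hat z\in Z$. Dropping the nonnegative term $Q(z_n)/r_n$ from (3) gives $F(\hat z,w)\le0$ in the limit, which is (1). ∎

*Remark.* The argument also works in cases where there are no strictly feasible points, so that the density statement used in [4] is false. Suppose that all $\tilde g_j$ and $\tilde h_\ell$ are affine, and weaken the nonemptiness requirement in (c₄) to $D\ne\emptyset$ and $Z\ne\emptyset$. Take any $a\in D$ and put $w_n=(1-t)w+ta$ with $t=r_n^{2/3}$. Then $B(w_n)\le B(a)/t$ and $Q(w_n)=t^2Q(a)$. Hence (3) holds with right side $r_n^{1/3}(B(a)+Q(a))$, and the conclusion follows as before.

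**COROLLARY 1.** *Under the assumptions of Theorem 1, if Prob. (O) has only one solution, then the whole sequence $(z_n)$ converges to it.*

PROOF. The sequence lies in a compact set and has no other cluster point. ∎

Inequality (3) also measures the error. Let $M$ be the maximum of $|F|$ on $C\times C$.

**COROLLARY 2.** *Under the assumptions of Theorem 1, whenever $r_n\le1$,*

$$\max_{w\in Z}F(z_n,w)\le(2M+B(a))\sqrt{r_n},\qquad Q(z_n)\le(M+B(a))\,r_n .$$

PROOF. The derivation of (3) is valid for every $n$ with $r_n\le1$. Since $F$ is concave in its second argument,

$$F(z_n,w_n)\ge(1-\sqrt{r_n})F(z_n,w)+\sqrt{r_n}F(z_n,a)\ge F(z_n,w)-2M\sqrt{r_n}.$$

With (3), this gives the first estimate. The second follows from (3) and $F(z_n,w_n)\ge-M$. ∎

It remains to show that the points $z_n$ exist.

**THEOREM 2.** *Assume* (c₁)–(c₄). *Then Prob. (A) has a solution for every $r>0$.*

PROOF. For $z,w\in D$, let $G(z,w)$ be the left side of (2) minus the right side. The reciprocal of a positive concave function is convex. Hence $G$ is convex in $z$ and concave in $w$. It is also continuous, and $G(z,z)=0$. We need a point common to all the sets

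$$S(w)=\{z\in D:G(z,w)\le0\},\qquad w\in D.$$

On $S(w)$ we have $rB(z)\le M+rB(w)+Q(w)/r$, so all $g_i$ and $h_k$ are at least some $\delta>0$ there. The inequalities $g_i\ge\delta$, $h_k\ge\delta$ define a compact subset of $D$, in which $S(w)$ is closed. Thus each $S(w)$ is compact, and it suffices to find a point common to finitely many sets $S(w_1),\dots,S(w_m)$.

Write $b_+=\max(b,0)$. Let $z$ minimize

$$\Phi(z)=\sum_{s=1}^m\bigl(G(z,w_s)_+\bigr)^2$$

over the convex hull of $w_1,\dots,w_m$, which is a compact subset of $D$. Put $\alpha_s=G(z,w_s)_+$. We must show that the vector $\alpha\in\mathbb R^m$ is zero. Suppose it is not, and put

$$\bar w=\frac{\sum_s\alpha_sw_s}{\sum_s\alpha_s},\qquad\beta_s=G(\bar w,w_s).$$

Concavity gives $\alpha\cdot\beta\le\bigl(\sum_s\alpha_s\bigr)G(\bar w,\bar w)=0$. For $0<t<1$, convexity gives

$$G\bigl((1-t)z+t\bar w,\,w_s\bigr)\le(1-t)\alpha_s+t\beta_s .$$

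Since $b\le c$ implies $(b_+)^2\le c^2$, the minimality of $z$ yields

$$|\alpha|^2\le\Phi\bigl((1-t)z+t\bar w\bigr)\le|(1-t)\alpha+t\beta|^2\le(1-t)^2|\alpha|^2+t^2|\beta|^2 .$$

Therefore $(2-t)|\alpha|^2\le t|\beta|^2$, which is false for small $t$. ∎

*Remark.* Theorems 1 and 2 together show that Prob. (O) has a solution under (c₁)–(c₄). Moreover $D$ is open. So if the data are differentiable in each variable, $\nabla_xP$ and $\nabla_uP$ vanish at every solution of Prob. (A), as noted in [4].

## CONCLUSION

Under Sasai's conditions (c₁)–(c₄), Prob. (A) is solvable for every $r>0$ (Theorem 2), and all cluster points of its solutions as $r\to0$ solve Prob. (O) (Theorem 1). The whole sequence converges when Prob. (O) has a unique solution (Corollary 1).

These conclusions are Sasai's. The simplification comes from tying the comparison point to the penalty parameter. This reduces the convergence proof to inequality (3), and the same inequality supplies explicit error bounds (Corollary 2).
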